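# Near Global Optimality for Distributionally Robust Logit Decisions on Road Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust decisions against logit choice lead to a non-convex sum of fractionals, which is NP-hard to solve to near global optimality. We show that it can be solved to near global optimality in quasi-polynomial time when the choices are made on a network that excludes a fixed minor, such as a planar road network. The number of customer types, the attractiveness of the locations and the distance coefficient are unrestricted. The result covers facility location, facility cost planning and Bayesian security games. For budgeted maximum capture it gives a $(1-\varepsilon)$-approximation, where the best ratio we know of was $1-1/e$, even in the plane. The exponent of the running time is polynomial in the size of the largest clique minor, and under Gap-ETH it must be at least quadratic in that size. The main tool is a separator theorem for logit choice. We also show that a common distance coefficient is necessary, and that local search fails even on a star.

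## 1 Introduction

A planner who opens facilities or guards targets usually predicts behavior with a logit model and knows the population only through samples. Bose, Sinha and Mai [4] formulated this task as distributionally robust optimization (DRO) of a sum of fractionals, and argued that stationary points are not good enough for such decisions. They reach near global optimality with a mixed-integer cone program, which they shrink by clustering the samples. The program has no sub-exponential time bound, and the clustering error grows with the cluster radius.

Without further structure this difficulty is unavoidable, since the problem contains maximum coverage. The applications, however, have a structure that the general formulation ignores. Customers and attackers *travel*, so the utility of a location is its attractiveness minus a travel cost. We ask whether the geometry of the network is enough to make near global optimality tractable.

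For nearest-facility choice, such questions are usually answered by cutting a Voronoi diagram. Under logit choice every location draws from every customer, and many remote locations can together outweigh a nearby one. No cut makes the two sides independent.

Our *first contribution* is a separator theorem for logit choice (Theorem 2). After discarding locations with a small market share, a minor-free network can be bisected so that all influence across the cut is dominated by a small rank-one matrix. The bisection comes from a short list that is computed without knowing the optimum.

Our *second contribution* is an approximation scheme for the robust problem (Theorem 1). It takes quasi-polynomial time on every minor-free class, respects an arbitrary budget exactly, and returns a deterministic decision.

Our *final contribution* is a set of lower bounds (Theorem 4). With Theorem 1, they show that a minor-closed class of networks admits a quasi-polynomial scheme exactly when it is not the class of all graphs, unless NP has quasi-polynomial algorithms. We do not obtain polynomial time, and the exponent is too large for practical use.

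**Related work:** Maximum capture under random utilities goes back to Benati and Hansen [2]. Its objective is submodular, which gives the ratio $1-1/e$ [8, 24]. Staib et al. [23] obtain this ratio under $\chi^2$ ambiguity with randomized decisions. Approximation schemes for mixtures of logits take time exponential in the number of types [9, 21, 25].

For deterministic coverage in the plane with unit costs, local search is a polynomial-time scheme [5]. See [3] for recent bounds for other geometric families. Proposition 1 shows that local search does not extend to logit choice.

The closest technique is the recursion on cheap balanced cuts of Adamaszek and Wiese [1] and Har-Peled [13]. Pilipczuk, van Leeuwen and Wiese [22] carried it to packing and covering in planar graphs, using the Voronoi separators of [19]. From these works we take the recursion and the idea of sampling the unknown optimum. They use planar curves to describe a cut, and their two sides do not interact once the cut objects are handled. Neither feature is available here. We also use $\varepsilon$-nets [14], the counting argument of Clarkson and Shor [6], and Lee's separator theorem [16].

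## 2 Background, Notation and Main Result

We write $[N]=\{1,\dots,N\}$ and $t_+=\max(t,0)$. The letter $C$ denotes absolute constants.

**Network model:** The network $\Gamma$ is a connected undirected graph with vertex set $V$ and no $K_h$ minor, where $h\ge3$ is given. Edge lengths are non-negative and include the distance coefficient. There are $M$ candidate *locations*, and $N$ sampled *types* at vertices $x_1,\dots,x_N$. By attaching pendant edges of length zero, we may assume that the locations are distinct vertices, and we identify location $j$ with its vertex. Put
$$v_j(x)=e^{-\mathrm{dist}(x,j)}.$$

**Sum of fractionals:** A decision $\mathbf z$ picks for each location $j$ an option $z_j$ from a finite set that contains a default option $0$. Option $a$ has a cost $c_j(a)\ge c_j(0)=0$ and an attractiveness $\alpha_j(a)\ge\alpha_j(0)\ge0$. The decision is *feasible* if $\sum_jc_j(z_j)\le m$. Type $i$ has a size $s_i\in(0,1]$, an outside weight $U_i\ge0$, and utility to the planner
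$$F_i(\mathbf z)=s_i\,\frac{\sum_j n_{ij}(z_j)}{D_i(\mathbf z)},\qquad D_i(\mathbf z)=U_i+Z_i(\mathbf z),\qquad Z_i(\mathbf z)=\sum_jd_{ij}(z_j).$$
We assume that $D_i>0$ for every decision, and that for some $\Lambda\ge1$
$$0\le n_{ij}(a)\le d_{ij}(a),\qquad \alpha_j(a)v_j(x_i)\le d_{ij}(a)\le\Lambda\,\alpha_j(a)v_j(x_i).\tag{1}$$
Thus the choice weights follow the network up to a factor $\Lambda$, while the rewards $n_{ij}/d_{ij}\in[0,1]$ are arbitrary. The *captured share* is
$$\sigma(\mathbf z)=\frac1N\sum_i\sigma_i(\mathbf z),\qquad \sigma_i=\frac{s_iZ_i}{D_i},$$
so that $F_i\le\sigma_i\le1$.

The input numbers are rational, and an edge of length $\ell$ is given by the number $e^{-\ell}$. Errors from rounding these numbers can be absorbed in $\Lambda$. The parameter $L\ge2$ bounds the input length and $|V|$.

**Distributionally robust optimization:** The objective is
$$\mathcal G(\mathbf z)=\min\Big\{\sum_ip_iF_i(\mathbf z):\ \mathbf p\ge0,\ \sum_ip_i=1,\ N\|\mathbf p-\mathbf 1/N\|_2^2\le\chi\Big\}.$$
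This is problem (DRO) of [4] with $\chi=2\xi/N$, and $\chi=0$ gives the sample average. We work with this minimax form directly, so we do not need its equivalence with variance regularization.

**Theorem 1.** *For every $\varepsilon\in(0,1)$, a deterministic algorithm running in time*
$$\exp\Big(\big(h\,\Lambda\,(1+\chi)\,\varepsilon^{-1}\log L\big)^{O(1)}\Big)$$
*returns a feasible $\widehat{\mathbf z}$ such that $\mathcal G(\widehat{\mathbf z})\ge\mathcal G(\mathbf z)-\varepsilon\,\sigma(\mathbf z)$ for every feasible $\mathbf z$.*

All proofs are in the appendix.

## 3 Towards a Separator for Logit Choice

### 3.1 General Recipe to Split a Network

**Notation:** Fix $\delta\in(0,1)$. Let $1/\eta=\lceil C_0h^{10}\delta^{-2}\log^2L\rceil$ for a large constant $C_0$, and let $r=\lceil\eta^{-1}\ln(3L)\rceil$. Throughout this subsection, $J$ is a set of at least $1/\eta$ locations.

**Territories:** A step of length $\ell$ along a shortest path to $j$ multiplies $v_j$ by $e^\ell$, and multiplies any $v_k$ by at most $e^\ell$. Hence:

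> **(M)** Along a shortest path towards $j$, every ratio $v_j/v_k$ is non-decreasing.

A *pair* $(j,\gamma)$ consists of a location and a positive weight. A non-empty list $R$ of pairs defines the *envelope* $E(x)=\max_{(k,\gamma)\in R}\gamma v_k(x)$. The *territory* of a pair $(j,\gamma)$ with respect to $E$ is
$$T(j,\gamma)=\{x\in V:\gamma v_j(x)>E(x)\}.$$
By (M), a non-empty territory is connected and contains $j$.

Connected sets in a planar graph can cross like the rows and columns of a grid. Territories cannot.

**Lemma 1.** *Consider a list of $\ell$ territories with respect to the same envelope, with repetitions allowed. If every vertex lies in at most $k\ge1$ of them, then at most $Ch^2k\ell$ pairs of them intersect.*

**A universal list of cuts:** A set $W\subseteq V$ is *balanced* if each of $W$ and $V\setminus W$ contains at most $9|J|/10$ locations of $J$. It *splits* a territory that meets both $W$ and $V\setminus W$. A probability distribution on pairs is *thin* if, for every vertex $x$, the pairs whose territories contain $x$ have mass at most $\eta$.

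**Lemma 2.** *Given an envelope and a set $\mathcal P$ of at most $4L^3$ pairs, one can compute in polynomial time (including in $1/\eta$) a list of balanced sets with the following property. For every thin distribution on $\mathcal P$, some set in the list splits territories of total mass less than $\delta$.*

**The separator theorem:** Given a balanced $W$ and an envelope $E$, put $E_i=E(x_i)$. For $j\in J$, let $\beta_j$ be the maximum of $v_j(x)/E(x)$ over the vertices $x$ on the other side of the cut from $j$. Then
$$v_j(x_i)\le E_i\,\beta_j\qquad\text{whenever $x_i$ and $j$ are on opposite sides.}\tag{2}$$
The share of location $j$ under $\mathbf z$ is $\lambda_j=\sum_{i\in[N]}s_id_{ij}(z_j)/D_i(\mathbf z)$. We write $\lambda(X)=\sum_{j\in X}\lambda_j$.

**Theorem 2.** *Given $J$, one can list in time $L^{O(r)}$ triples $(W,E,\beta)$, with $W$ balanced, that have the following property. For every $I\subseteq[N]$ and every decision $\mathbf z$ with $\lambda(J)>0$, there are a listed triple and a set $X\subseteq J$ such that*

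1. $\lambda(X)\le2\delta\,\lambda(J)$;
2. $\sum_{j\in J\setminus X}\alpha_j(z_j)\beta_j\le1$;
3. $\sum_{i\in I}s_iE_i/D_i(\mathbf z)\le3r\sum_{i\in I}\sigma_i(\mathbf z)$.

By (1), (2) and item 2, the locations outside $X$ send weight at most $\Lambda E_i$ across the cut to type $i$. By item 3, $E_i$ is on average at most $3r$ times the true denominator. The cross influence need not be small, but it is bounded on a known scale. Section 4 uses this to summarize it in a few integers.

### 3.2 Applications

**Max-capture facility location (MC-FLP):** Each location is closed ($\alpha_j=0$) or open, and $n_{ij}=d_{ij}$. The competitors enter through the arbitrary weights $U_i$. Here $F_i=\sigma_i$, so for $\chi=0$ Theorem 1 gives a $(1-\varepsilon)$-approximation with arbitrary opening costs.

**Max-capture facility cost optimization (MC-FCP):** The options are investment levels, discretized as in [4], with any costs and any attractiveness values. Options may also carry prices, by letting $n_{ij}/d_{ij}$ be the normalized price.

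**Bayesian security games with quantal response:** An attacker based at $x_i$ values target $j$ at $a_j-\mathrm{dist}(x_i,j)-b_{ij}z_j$. Here $z_j\in[0,1]$ is the discretized coverage and $0\le b_{ij}\le b$. Condition (1) holds with $\alpha_j\equiv e^{a_j-b}$ and $\Lambda=e^b$. For constant $b$ we get additive error $\varepsilon$ in quasi-polynomial time, for arbitrary defender payoffs in $[0,1]$.

**Networks:** Planar networks have $h=5$, and networks with $k$ overpasses have $h\le k+5$. The Euclidean plane is also covered. Draw all segments between types and locations and add a vertex at each crossing. The resulting planar network preserves the relevant distances.

## 4 Scaling up in Number of Locations

We first maximize $\sum_iu(F_i(\mathbf z))$, where $u$ is non-decreasing and 1-Lipschitz, $u(0)=0$, and $u$ can be evaluated exactly in polynomial time. The parameters are
$$H=1+\lceil\log_{10/9}M\rceil,\quad\delta=\frac{\varepsilon}{11\Lambda H},\quad\kappa=\frac\delta r,\quad\theta=\frac{\delta\kappa}{48\Lambda r},\quad q=\lceil C\theta^{-4}\log L\rceil .$$
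Write $w_{ij}(a)=(n_{ij}(a),d_{ij}(a))\in\mathbb R^2$ and $f(n,d)=n/d$.

**Subproblems:** A subproblem consists of

- sets $I$ of types and $J$ of locations;
- an offset $o_i\in\mathbb R^2$ for each $i\in I$;
- a set of allowed options, each with an integer *label* vector;
- a *target* vector.

An assignment $\mathbf y$ of options to $J$ is *admissible* if it uses allowed options and its labels sum to the target. Its value is
$$\Phi(\mathbf y)=\sum_{i\in I}u\Big(s_i\,f\big(o_i+\textstyle\sum_{j\in J}w_{ij}(y_j)\big)\Big).$$
The root has all types, locations and options, the offsets $(0,U_i)$, and empty labels.

**Sketching the cross influence:** A triple $(W,E,\beta)$ divides $I$ and $J$ into sides $(I_1,J_1)$ and $(I_2,J_2)$. The *load* of an option is $\omega_j(a)=\alpha_j(a)\beta_j$ for $a\ne0$, and $\omega_j(0)=0$. Define
$$g_{ij}(a)=\frac{w_{ij}(a)-w_{ij}(0)}{\Lambda E_i}$$
if $x_i$ and $j$ are on opposite sides, and $g_{ij}(a)=0$ otherwise. By (1) and (2), both coordinates of $g_{ij}(a)$ are at most $\omega_j(a)$ in absolute value.

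Given a list $Q$ of types, the *sketch* of an option consists of the integer $\lfloor M\omega_j(a)\rfloor$, called its load coordinate, and the vectors $\lfloor Mg_{ij}(a)/\theta\rfloor$ for $i\in Q$. The sketch of an assignment is the sum of the sketches of its options.

**Lemma 3.** *For every probability distribution $\mu$ on $I$ there is a $Q\in I^q$ with the following property. If two assignments $\mathbf y,\mathbf y'$ of the same side $J_k$ have equal sketches, with load coordinate at most $M$, then*
$$\sum_{i\in I}\mu_i\Big\|\sum_{j\in J_k}\big(g_{ij}(y_j)-g_{ij}(y'_j)\big)\Big\|_1\le6\theta .$$

**Recursion:** The algorithm returns a list of admissible assignments for each subproblem. If $|J|<1/\eta$, it returns all of them. Otherwise it starts a candidate list with the all-default assignment, if that is admissible. It then does the following for every triple from Theorem 2 and every $Q\in I^q$ (with $Q$ empty if $I$ is empty).

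1. Disallow the options with load above $1$, and append to the label of each remaining option its sketch.
2. By dynamic programming, find all label sums attainable on $J_1$ and on $J_2$. Fix a *representative* assignment for each sum.
3. Consider every pair of sums whose old coordinates add up to the current target and whose new load coordinates are each at most $M$. Let $\bar{\mathbf y}$ be the union of their two representatives.
4. For $k=1,2$, solve the child subproblem on $(I_k,J_k)$, with the $k$-th sum as its target and with offsets
$$o_i+\sum_{j\in J_{3-k}}w_{ij}(\bar y_j)+(0,\kappa E_i).$$
5. Add to the candidates every union of an assignment returned by the first child with one returned by the second.

Finally, it groups the candidates by value between consecutive powers of $1-\delta$, with a separate group for value zero, and returns a cheapest member of each group. At the root it outputs the best returned assignment of cost at most $m$.

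The padding $(0,\kappa E_i)$ in step 4 is needed. Without it, a child could make a denominator tiny and so magnify the error of the sketch.

**Theorem 3.** *The algorithm runs in time $\exp\big((h\Lambda\varepsilon^{-1}\log L)^{O(1)}\big)$. Its output $\widehat{\mathbf z}$ is feasible and satisfies, for every feasible $\mathbf z$,*
$$\frac1N\sum_iu(F_i(\widehat{\mathbf z}))\ge\frac1N\sum_iu(F_i(\mathbf z))-\varepsilon\,\sigma(\mathbf z).$$

Theorem 1 follows by applying this to truncated quadratic functions $u$.

## 5 Limits of the Guarantee

The Gap Exponential Time Hypothesis (Gap-ETH) [10, 18] asserts that, for some constant fraction, telling satisfiable 3-CNF formulas from those in which every assignment violates that fraction of the clauses takes time exponential in the number of variables.

**Theorem 4.** *There is an $\varepsilon_0>0$ for which it is NP-hard to solve MC-FLP with unit costs to additive error $\varepsilon_0$ in each of the following settings.*

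*(a) The network is arbitrary, $\chi=0$ and $\Lambda=1$. Under Gap-ETH, time $2^{o(h^2)}\exp((\log L)^{O(1)})$ is also impossible.*

*(b) The network is planar, $\chi=N-1$ and $\Lambda=1$.*

*(c) The network is planar and $\chi=0$, but type $i$ has its own distance coefficient $b_i$. That is, $d_{ij}=\alpha_je^{-b_i\mathrm{dist}(x_i,j)}$ up to rounding, where the $b_i$ are within a factor $4$ of each other.*

So none of the three hypotheses of Theorem 1 (an excluded minor, a moderate radius and a common distance coefficient) can be dropped. The next statement supports the warning in [4] about local optima, even for very large neighborhoods.

**Proposition 1.** *For every $m>36$ there is an MC-FLP instance on a star, with $\chi=0$ and $m$ facilities to open, that has the following solution. No exchange of at most $m/24$ facilities improves it, and its value is at most $5/6+O(1/m)$ times the optimum.*

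## 6 Conclusion

On networks without a large clique minor, robust logit decisions can be computed to near global optimality in quasi-polynomial time, however many types there are. The main open question is whether polynomial time is possible. Our recursion discards a $\delta$ fraction of the share at each of $O(\log M)$ levels, and a polynomial-time scheme would have to avoid this accumulation. Types described by both an origin and a destination, as in park-and-ride data, are not covered by our model.

## A Proof of Lemma 1

Discard the empty territories. Entry $a$ of the list has a location $j_a$, a territory $T_a\ni j_a$ and a score $\rho_a(x)=\gamma_av_{j_a}(x)$. At most $k\ell$ ordered pairs $(a,b)$ satisfy $j_a\in T_b$. It remains to count the intersecting pairs with $j_a\notin T_b$ and $j_b\notin T_a$. For each such pair fix a vertex $x\in T_a\cap T_b$.

Sample the entries independently with probability $p=1/(k+1)$. Give each vertex to the sampled entry of highest score there, breaking ties by index. By (M), an entry $a$ that owns a vertex also owns a shortest path from that vertex to $j_a$. The non-empty cells are therefore disjoint connected sets, and their adjacency graph is a minor of $\Gamma$. A graph with no $K_h$ minor has at most $Ch^2$ edges per vertex [15]. So the expected number of adjacent pairs of cells is at most $Ch^2p\ell$.

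With probability at least $p^2(1-p)^k\ge p^2/e$, both $a$ and $b$ are sampled and no other territory containing $x$ is sampled. In that event every other sampled entry $c$ satisfies $\rho_c(x)\le E(x)<\rho_a(x)$. By (M), the inequality $\rho_c<\rho_a$ persists along a shortest path from $x$ to $j_a$. Each vertex of this path is thus owned by $a$ or $b$. Its end $j_a$ is owned by $a$, because $\rho_a(j_a)>E(j_a)\ge\rho_b(j_a)$.

The same holds with $a$ and $b$ exchanged. We obtain a walk from the cell of $a$ to the cell of $b$ that stays within these two cells, so they are adjacent. The number of remaining pairs is therefore at most $eCh^2\ell/p=O(h^2k\ell)$. ∎

## B Proof of Lemma 2

We use two published results.

- **Lee [16].** Consider the intersection graph of a list of connected vertex sets in a graph with no $K_h$ minor. If it has $\ell$ vertices and $t$ edges, then deleting some $O(h^3\sqrt{\log h}\,\sqrt t)$ of its vertices leaves components of at most $2\ell/3$ vertices.
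- **Leighton and Rao [17].** If deleting $k$ vertices from an $\ell$-vertex graph leaves components of at most $2\ell/3$ vertices, then one can find in polynomial time $O(k\log\ell)$ vertices whose deletion leaves components of at most $3\ell/4$ vertices.

**One known distribution.** Given a thin distribution $\pi$, we find a balanced set that splits mass at most $\delta/2$.

Put $\ell_0=|J||\mathcal P|$, so that $|\mathcal P|\le\eta\ell_0$. Form a list with $\lceil\ell_0\pi(e)\rceil$ copies of the territory of each $e\in\mathcal P$, omitting empty territories. There are at most $2\ell_0$ copies, and each vertex lies in at most $2\eta\ell_0$ of them. Add $18|\mathcal P|$ copies of the singleton $\{j\}$ for each $j\in J$. The list now has $18\ell_0$ singleton copies and length $\ell\le20\ell_0$.

Each singleton copy meets at most $20\eta\ell_0$ entries. With Lemma 1, the intersection graph has $O(h^2\eta\ell_0^2)$ edges. The two results above find a set $\mathcal X$ of
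$$O(h^5\sqrt\eta\,\ell_0\log L)\le\delta\ell_0/2$$
entries whose deletion leaves components of size at most $3\ell/4$. The inequality holds when $C_0$ is large.

Group the components into two families $\mathcal A$ and $\mathcal B$, each with at most $3\ell/4\le15\ell_0$ entries. To do so, take one component of size at least $\ell/4$ if there is one, and otherwise add components until their total size reaches $\ell/4$. Let $W$ be the union of the sets in $\mathcal A$.

Entries of $\mathcal A$ lie inside $W$, and entries of $\mathcal B$ avoid $W$. Hence all copies of a split territory are in $\mathcal X$, and the split mass is at most $|\mathcal X|/\ell_0\le\delta/2$. Each side contains at most $15.5\ell_0$ of the $18\ell_0$ singleton copies, so $W$ is balanced.

**All distributions.** Let $\mathcal K_0$ be the polytope of thin distributions. While $\mathcal K_t$ is non-empty, compute its point $\pi_t$ of least Euclidean norm, which takes polynomial time [7]. Find a set $W_t$ for $\pi_t$ as above. Let $\mathcal K_{t+1}$ consist of those $\pi\in\mathcal K_t$ for which $W_t$ splits mass at least $\delta$.

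The split mass is a linear function with coefficients in $\{0,1\}$. It is at most $\delta/2$ at $\pi_t$ and at least $\delta$ at $\pi_{t+1}$, so $\|\pi_{t+1}-\pi_t\|_2^2\ge\delta^2/(4|\mathcal P|)$. Since $\pi_t$ is the projection of the origin onto $\mathcal K_t$, and $\pi_{t+1}\in\mathcal K_t$,
$$\|\pi_{t+1}\|_2^2\ge\|\pi_t\|_2^2+\|\pi_{t+1}-\pi_t\|_2^2 .$$
All norms are at most $1$, so the polytope becomes empty within $4|\mathcal P|/\delta^2+1$ rounds. At that point every thin distribution violates the constraint of some $W_t$, which is the claim. ∎

## C Proof of Theorem 2

Let $\mathcal P$ consist of all pairs $(j,\alpha_j(a)k/k')$ with $j\in J$, $\alpha_j(a)>0$ and $k,k'\in[2M]$. Then $|\mathcal P|\le4L^3$. For every $R\in\mathcal P^r$, apply Lemma 2 to the envelope of $R$ and list the resulting triples. This takes time $L^{O(r)}$.

Now fix $I$ and $\mathbf z$. Let $J^+=\{j\in J:\alpha_j(z_j)>0\}$. By (1), these are exactly the locations of $J$ with $\lambda_j>0$. For $j\in J^+$ put
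$$k_j=\Big\lceil\frac{|J|\lambda_j}{\lambda(J)}\Big\rceil,\qquad\pi_j=\frac{k_j}{\sum_{j'}k_{j'}},\qquad\gamma_j=\frac{\alpha_j(z_j)}{\pi_j}.$$
Since $\sum_{j'}k_{j'}\le2|J|$, we have $(j,\gamma_j)\in\mathcal P$ and $\pi_j\ge\lambda_j/(2\lambda(J))$. Regard $\pi$ as a distribution on the pairs $(j,\gamma_j)$, and let $R$ consist of $r$ independent draws from it.

For a vertex $x$, let $t_x$ be the largest $t$ such that $\pi\{j:\gamma_jv_j(x)\ge t\}>\eta$. With probability at least $1-e^{-\eta r}$, the sample contains a member of this set. In that case $E(x)\ge t_x$, so by maximality of $t_x$ the territories containing $x$ have mass at most $\eta$. A union bound over $V$ shows that $\pi$ is thin with probability at least $2/3$.

Bounding a maximum by a sum gives
$$\mathbb E[E_i]\le r\sum_j\pi_j\gamma_jv_j(x_i)\le rZ_i(\mathbf z).$$
By Markov's inequality, item 3 holds with probability at least $2/3$. Fix an $R$ for which $\pi$ is thin and item 3 holds.

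Take the set $W$ that Lemma 2 provides for $\pi$, and let $X$ consist of the $j\in J^+$ for which $T(j,\gamma_j)$ is split. Then $\lambda(X)\le2\lambda(J)\pi(X)\le2\delta\lambda(J)$, which is item 1.

For $j\in J^+\setminus X$, the territory is empty or lies on the side of $j$. So $\gamma_jv_j\le E$ on the other side, which means $\alpha_j(z_j)\beta_j\le\pi_j$. Summing over $j$ gives item 2. ∎

## D Proof of Lemma 3

Index the options of the locations in $J$ by $e$. If $\omega_e=0$, then $g_{ie}=0$ for all $i$. Otherwise put $\hat g_{ie}=g_{ie}/\omega_e\in[-1,1]^2$.

Draw the $q$ members of $Q$ independently from $\mu$. By Hoeffding's inequality and a union bound over at most $L^2$ pairs, some $Q$ satisfies
$$\Big|\sum_i\mu_i\langle\hat g_{ie},\hat g_{ie'}\rangle-\frac1q\sum_{i\in Q}\langle\hat g_{ie},\hat g_{ie'}\rangle\Big|\le\theta^2\qquad\text{for all }e,e'.$$

Let $\Delta_i$ be the vector inside the norm in the lemma. A load coordinate of at most $M$ implies a total load of at most $2$. Hence $\Delta_i=\sum_et_e\hat g_{ie}$, with coefficients that do not depend on $i$ and satisfy $\sum_e|t_e|\le4$.

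For $i\in Q$, equality of the sketches shows that both coordinates of $\Delta_i$ are at most $\theta$ in absolute value. Expanding the square,
$$\sum_i\mu_i\|\Delta_i\|_2^2\le\frac1q\sum_{i\in Q}\|\Delta_i\|_2^2+16\theta^2\le18\theta^2 .$$
By Cauchy–Schwarz, $\sum_i\mu_i\|\Delta_i\|_1\le\sqrt{2\cdot18}\,\theta=6\theta$. ∎

## E Proof of Theorem 3

Every argument of $f$ in the algorithm is the numerator and denominator of some full decision, with a non-negative padding added to the denominator. So it satisfies $0\le n\le d$, $d>0$ and $d\ge U_i$. For two such vectors $w=(n,d)$ and $w'=(n',d')$,
$$f(w)-f(w')=\frac{(n-n')-f(w')(d-d')}{d},\qquad\text{hence}\qquad|f(w)-f(w')|\le\frac{\|w-w'\|_1}{d}.\tag{3}$$

Fix a feasible $\mathbf z$. Below, $Z_i$, $D_i$, $\sigma_i$ and $\lambda_j$ refer to $\mathbf z$. Put $S_I=\sum_{i\in I}\sigma_i$ and $S=S_{[N]}=\lambda([M])$. Put $\Phi^*=\sum_iu(F_i(\mathbf z))$, so that $\Phi^*\le S$.

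**Step 1: a guided branch.** Build a binary tree whose nodes are pairs $(I,J)$, starting from $([N],[M])$. A node is a leaf if $|J|<1/\eta$ or $\lambda(J)=0$. At any other node $\nu$, take the triple and the set $X_\nu$ given by Theorem 2, and let the two sides be its children. The height of the tree is at most $H$.

Let $X$ be the union of all the sets $X_\nu$ and of $\{j:\alpha_j(z_j)=0\}$. Let $\mathbf z^\circ$ be $\mathbf z$ with the locations of $X$ reset to default. It costs no more than $\mathbf z$. The sets $J$ on one level are disjoint, so
$$\lambda(X)\le2\delta HS.\tag{4}$$

At an internal node $(I,J)$, put $\mu_i=\sigma_i+s_iE_i/D_i$. By item 3 of Theorem 2, $\sum_{i\in I}\mu_i\le4rS_I$. Choose $Q$ by Lemma 3 for the normalization of $\mu$, and give the children the label sums of $\mathbf z^\circ$ as targets. By item 2, the total load of $\mathbf z^\circ$ on $J$ is at most $1$. So its options remain allowed, and these targets pass the test in step 3 of the algorithm.

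Thus the algorithm visits one subproblem for each node of the tree, and $\mathbf z^\circ$ is admissible in all of them. Write $\Phi_\nu$ for the value function at $\nu$.

Let $\mathbf y$ be a union of admissible assignments for the two children of $(I,J)$. For $i\in I_k$ define
$$e_i(\mathbf y)=\frac1{E_i}\Big\|\sum_{j\in J_{3-k}}\big(w_{ij}(y_j)-w_{ij}(\bar y_j)\big)\Big\|_1 .$$
Applying Lemma 3 to both sides gives
$$\sum_{i\in I}\mu_ie_i(\mathbf y)\le12\Lambda\theta\cdot4rS_I=\delta\kappa S_I.\tag{5}$$

**Step 2: children do not overestimate.** We claim that every such $\mathbf y$ satisfies
$$\Phi_\nu(\mathbf y)\ge\Phi_{\nu_1}(\mathbf y|_{J_1})+\Phi_{\nu_2}(\mathbf y|_{J_2})-\delta S_I,\tag{6}$$
where $\nu_1,\nu_2$ are the children of $\nu$.

Fix $i\in I$ and write $e_i=e_i(\mathbf y)$. Let $w=(n,d)$ and $w'$ be the arguments of $f$ for type $i$ in the parent and in the child. Then $w-w'$ is the sum of $(0,-\kappa E_i)$ and a vector of $\ell_1$ norm $e_iE_i$. By (3),
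$$f(w)-f(w')\ge\frac{E_i\,\big(\kappa f(w')-e_i\big)}{d}.$$
If $f(w')\ge e_i/\kappa$, the right side is non-negative. Otherwise $f(w')-f(w)\le f(w')<e_i/\kappa$. In both cases we also have $f(w')-f(w)\le e_iE_i/d$. Since $d\ge U_i$ and $\kappa\le1$,
$$f(w')-f(w)\le\frac{e_i}{\kappa}\min\Big(1,\frac{E_i}{U_i}\Big)\le\frac{e_i}\kappa\cdot\frac{Z_i+E_i}{Z_i+U_i},$$
where the minimum is read as $1$ if $U_i=0$.

As $u$ is non-decreasing and 1-Lipschitz, type $i$ loses at most $\mu_ie_i/\kappa$. Summing over $i$ and using (5) proves (6).

**Step 3: the leaves value $\mathbf z^\circ$ highly.** Let $P_\nu$ be the sum, over the leaves in the subtree of $\nu$, of the value of $\mathbf z^\circ$ at that leaf.

Compare the argument of $f$ for type $i$ at its leaf under $\mathbf z^\circ$ with the true numerator and denominator under $\mathbf z$. By (1), resetting location $j$ changes $w_{ij}$ by at most $2\Lambda d_{ij}(z_j)$ in $\ell_1$ norm. Each ancestor of the leaf adds a further change of at most $(e_i(\mathbf z^\circ)+\kappa)E_i$, with $e_i$ and $E_i$ taken at that ancestor. Apply (3) with denominator $D_i$ and sum over $i$:
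$$P_{\rm root}\ge\Phi^*-2\Lambda\lambda(X)-\sum_{\text{internal }(I,J)}\ \sum_{i\in I}\frac{s_iE_i}{D_i}\big(e_i(\mathbf z^\circ)+\kappa\big).$$
By (5) and item 3, the inner sum is at most $\delta\kappa S_I+3r\kappa S_I\le4\delta S_I$. The sets $I$ on one level are disjoint. With (4), we get
$$P_{\rm root}\ge\Phi^*-8\Lambda\delta HS.\tag{7}$$

**Step 4: induction.** We show that a node $\nu=(I,J)$ of height $k$ returns an assignment $\mathbf y$ that costs no more than $\mathbf z^\circ|_J$ and satisfies
$$\Phi_\nu(\mathbf y)\ge(1-\delta)^{k+1}P_\nu-k\delta S_I .$$

At a leaf, $\mathbf z^\circ|_J$ is itself a candidate, because either all admissible assignments are listed or it is all-default. At an internal node, take the union of the two assignments given by induction and apply (6). In both cases the final grouping does not raise the cost and loses at most a factor $1-\delta$ in value. This proves the claim.

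At the root, the assignment obtained is feasible. By (7) and $\Phi^*\le S$, its value is at least
$$\Phi^*-(H+1)\delta S-8\Lambda\delta HS-H\delta S\ge\Phi^*-11\Lambda\delta HS=\Phi^*-\varepsilon S .$$
Since $S=N\sigma(\mathbf z)$, this is the stated guarantee.

**Running time.** Labels have at most $H(2q+1)$ coordinates, each $O(M/\theta)$ in absolute value. So the number of label sums, and the time of the dynamic program, are $(L/\theta)^{O(Hq)}$. Each subproblem makes $L^{O(r)}(L/\theta)^{O(Hq)}$ recursive calls, and the depth is at most $H$.

A base case has at most $L^{1/\eta}$ assignments. All numbers have polynomial bit length, so the other returned lists have polynomial size. Finally, $H$, $r$, $1/\theta$ and $q$ are polynomial in $h\Lambda\varepsilon^{-1}\log L$. ∎

## F Proof of Theorem 1

For $\chi=0$, apply Theorem 3 with $u(t)=t$. For $\chi>0$ we use the duality formula [11, Lemma 1]
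$$\mathcal G(\mathbf z)=\max_{\tau\in\mathbb R}\psi_{\mathbf z}(\tau),\qquad\psi_{\mathbf z}(\tau)=\tau-\sqrt{1+\chi}\,\Big(\frac1N\sum_i(\tau-F_i(\mathbf z))_+^2\Big)^{1/2}.$$
The function $\psi_{\mathbf z}$ is concave, vanishes at $0$, and satisfies $\psi_{\mathbf z}(\tau)\le\tau$. It is non-positive for $\tau\ge2(1+\chi)/\chi$.

A positive value of $\sigma$ is at least $\sigma_{\min}=2^{-L^{O(1)}}$. Take a geometric grid with ratio $1-\varepsilon/2$ covering $[\varepsilon\sigma_{\min}/2,\ 2(1+\chi)/\chi]$. It has polynomially many points. For each grid point $\tau$, run Theorem 3 with
$$u_\tau(t)=\frac{\tau^2-(\tau-t)_+^2}{2\tau}\qquad\text{and accuracy}\qquad\varepsilon'=\frac{\varepsilon^2}{16(1+\chi)}.$$
Call the result $\mathbf z_\tau$, and output the one that maximizes $\psi_{\mathbf z_\tau}(\tau)$.

Fix a feasible $\mathbf z$ and write $\sigma=\sigma(\mathbf z)$, so that $0\le\mathcal G(\mathbf z)\le\sigma$. We may assume $\mathcal G(\mathbf z)>\varepsilon\sigma$. A maximizer $\tau^*$ of $\psi_{\mathbf z}$ then exceeds $\varepsilon\sigma_{\min}$, so some grid point $\tau$ lies in $[(1-\varepsilon/2)\tau^*,\tau^*]$. By concavity,
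$$\psi_{\mathbf z}(\tau)\ge(1-\varepsilon/2)\,\mathcal G(\mathbf z)\ge\mathcal G(\mathbf z)-\varepsilon\sigma/2 .$$

Let $a$ and $b$ be the root mean squares of $(\tau-F_i)_+$ under $\mathbf z_\tau$ and $\mathbf z$ respectively. Theorem 3 gives $a^2\le b^2+2\tau\varepsilon'\sigma$.

- If $\tau\le2\sigma$, then $a-b\le\sqrt{2\tau\varepsilon'\sigma}\le2\sqrt{\varepsilon'}\,\sigma$.
- If $\tau>2\sigma$, then $b\ge\tau-\sigma\ge\tau/2$, and so $a-b\le\tau\varepsilon'\sigma/b\le2\varepsilon'\sigma$.

In both cases $\sqrt{1+\chi}\,(a-b)\le\varepsilon\sigma/2$. Therefore $\mathcal G(\widehat{\mathbf z})\ge\psi_{\mathbf z_\tau}(\tau)\ge\mathcal G(\mathbf z)-\varepsilon\sigma$. ∎

## G Proof of Theorem 4

There is a $\gamma\in(0,1)$ for which the following problem is NP-hard, by [20] and the PCP theorem. Given a bounded-degree graph $\mathcal H$ with $t$ edges and an integer $k$, decide whether $\mathcal H$ has a vertex cover of size $k$ or has none of size $k+\gamma t$. The reduction from gap 3-SAT has linear size, so under Gap-ETH the problem needs time $2^{\Omega(t)}$. In the second case, every set of $k$ vertices misses more than $\gamma t$ edges.

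Put $B=100/\gamma$ and $\varepsilon_0=\gamma/10$. We *realize* a graph by using its vertices as locations and creating one type of size $1$ per edge. For that type, the two endpoints must have equal utility, and all other locations must have utility lower by at least $g=2\ln(2BM)$. The outside utility is set $g/2$ below that of the endpoints.

Then $F_i\ge1-1/B$ if the edge is covered, and $F_i\le1/B$ otherwise. This remains true if the weights are rounded within a factor of $2$. For $\chi=0$, the objective is thus within $1/B$ of the covered fraction of edges. Accuracy $\varepsilon_0$ therefore detects a gap of $\gamma/3$ in that fraction.

**(a)** Subdivide each edge of $\mathcal H$ once, place its type at the midpoint, and give all half-edges a common length of at least $g$. This realizes $\mathcal H$. The network has $2t$ edges, so it excludes $K_h$ for some $h=O(\sqrt t)$, while $L=t^{O(1)}$. Both claims follow.

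**(b)** Apply the same construction to a planar graph, for which vertex cover is NP-hard [12]. With $\chi=N-1$ the ambiguity set contains every point mass, so $\mathcal G=\min_iF_i$. This is at least $1-1/B$ for a vertex cover, and at most $1/B$ for any other set.

**(c)** Subdivide each edge of $\mathcal H$ twice. The new graph $\mathcal H'$ has $3t$ edges, and its vertex cover number is larger by exactly $t$. So it suffices to realize $\mathcal H'$, with budget $k+t$.

Number the original vertices $c=1,\dots,c_0$. Number the new vertices $\rho=1,\dots,2t$, so that the two on the same edge of $\mathcal H$ are consecutive. Take the unit grid on $\{0,\dots,2t\}\times\{0,\dots,c_0\}$, and let $D=3\max(2t,c_0)$ and $A=2Dg$.

Put location $\rho$ at $(\rho,0)$, with attractiveness $1$. Put location $c$ at the end of a pendant edge of length $D$ attached at $(0,c)$, with attractiveness $e^A$. The network is planar.

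- For an edge $\{\rho,c\}$, place a type at $(\rho,c)$ with coefficient $b=A/(D+\rho-c)$. Location $\rho'$ has utility $-bc-b|\rho-\rho'|$. Location $c'$ has utility $A-b(D+\rho+|c-c'|)=-bc-b|c-c'|$.
- For an edge $\{\rho,\rho+1\}$, place a type at the midpoint of $(\rho,0)$ and $(\rho+1,0)$, with coefficient $b=2A/D$. Its two endpoints have utility $-b/2$. All other locations have utility at most $-3b/2$.

In each case the endpoints are tied and lead by at least $b$. All coefficients lie in $[A/(2D),2A/D]=[g,4g]$, so $\mathcal H'$ is realized. All weights have polynomial bit length after rounding. ∎

## H Proof of Proposition 1

Take a star with $m$ leaves whose edges have length $\ell$, where $e^{-\ell}=3/(2m)$. Each leaf carries one location and one type with $U_i=s_i=1$. The center carries $m$ locations. All attractiveness values are $1$. Write $\phi(y)=y/(1+y)$.

Opening all central locations gives value $\phi(3/2)=3/5$. Opening all leaves gives each type a total weight $y\in[1,\,1+9/(4m)]$, and hence value $1/2+O(1/m)$.

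Starting from the leaves, exchange $t$ of them for $t$ central locations. Since $\phi'\le1/4$ on $[1,\infty)$, each of the $m-t$ types that keeps its leaf gains at most $3t/(8m)$. Each of the other $t$ types falls from at least $1/2$ to at most $9/(4m)+3t/(2m)$. The total change is at most
$$t\Big(-\frac18+\frac9{4m}+\frac{3t}{2m}\Big),$$
which is negative for $m>36$ and $1\le t\le m/24$. Opening fewer locations than are closed is no better, by monotonicity. ∎
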